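# The Cost of Outliers for Distributed Support Vector Machines in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-class Support Vector Machine (SVM) with $t$ outliers in the coordinator model. The input is $n$ points of $\mathbb{R}^d$ split arbitrarily among $k$ nodes, and an algorithm may discard $(1+\delta)t$ of them, where $0\le\delta\le 1$. For every fixed $d\ge4$ and all large enough $n$, we show that the communication complexity is
$$k\cdot\min\{t,1/\delta\}^{\,d-2},$$
up to factors polylogarithmic in $n$ and linear in the bit length of a coordinate. The upper bound is a deterministic algorithm that loses nothing in the margin. For $\delta=0$ it solves the problem exactly. The lower bound holds for randomized algorithms that may return any positive margin. So in these dimensions, relaxing the margin saves essentially no communication in the worst case, while relaxing the number of outliers does. For two-class SVM the same results hold for fixed $d\ge 3$, with exponent $d-1$.

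**Keywords and phrases** Distributed Algorithm, Communication Complexity, Outliers, SVM, Helly's Theorem

## 1 Introduction

When the training data of an SVM is spread over many sites, moving it is often the main expense. On clean data of fixed dimension this expense is small: $k$ sites can compute the exact SVM by exchanging $k\cdot\mathrm{polylog}(n)$ points [2]. Outliers complicate the task, because whether a point should be discarded depends on points stored elsewhere.

Liu, Ding, Huang and Xu [15] posed the distributed problem of discarding $t$ points so that the rest have the widest margin. They then relaxed it in two ways: the margin may shrink by a factor $1-\epsilon$, and $(1+\delta)t$ points may be discarded. Their algorithm distributes the Random Gradient Descent (RGD) tree of [9] (see also [8]). Its cost is exponential in $1/\epsilon$ and in the ratio of diameter to margin, and their lower bound concerns clean data only. We ask: *which of the two relaxations saves communication, and how much?*

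Several families of methods bear on this question. Uniform sampling [12] needs about $n/(\delta^2t)$ points, which is large when outliers are rare. Matoušek's enumeration of bases with few violated constraints [16] can be run on top of a distributed solver [2], but it solves on the order of $t^d$ to $t^{d+1}$ subproblems. Distributed agnostic learners [3, 5, 10] are much cheaper. In particular, Filmus, Mehalel and Moran [10] make at most $t$ errors with communication nearly linear in $kt$. Their classifiers, however, are not hyperplanes and come with no margin. The closest lower bounds [14, 10] are linear in the number of errors. Finally, the Helly theorem with tolerance of Montejano and Oliveros [17] gives infeasibility certificates of size $O(t^d)$ in $\mathbb{R}^d$, but no protocol for finding a certificate or a hyperplane.

Geometrically, the difficulty is that the hyperplanes with few violators form a nonconvex set, so averaging good candidates can give a bad one. We show that any sufficiently long list of good candidates can be combined anyway. Some hyperplane is almost as good as they are, and is violated only by points that violate many of them. The coordinator can estimate the number of such violators from a small summary.

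In this paper we answer the question for fixed $d\ge4$. Let $\mu=\Theta(\min\{t,1/\delta\})$.

1. A deterministic algorithm transfers $O(k\mu^{d-2}\log^7 n)$ points. It discards at most $(1+\delta)t$ points, and its margin is at least the optimum for $t$ outliers (Theorem 14). The cost does not depend on the margin.
2. For large $\mu$ and $n$, every randomized algorithm needs $\Omega(k\mu^{d-2}/\log\mu)$ bits, even if any positive margin is accepted. The logarithm disappears when $k$ exceeds a constant times $\log\mu$ (Theorem 4).
3. For two-class SVM the exponent is $d-1$, for fixed $d\ge3$ (Theorem 15). Comparing with [10], requiring a hyperplane raises the dependence on $t$ from nearly linear to $t^{d-1}$.

We count communication only, and all hidden constants depend on $d$. The RGD tree therefore remains the better tool in high dimension with a large margin. For one-class SVM with $d=3$, our bounds match only when $k\ge\mu$ and randomization is allowed. We treat one class first and two classes in Section 4.4.

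## 2 Preliminaries

### 2.1 SVM with Outliers in the Coordinator Model

Let $P$ be a multiset of $n$ points in $\mathbb{R}^d$. Let $1\le t<n$ and $0\le\delta\le1$. (Our $t$ is the quantity $\gamma n$ of [15].)

▶ **Definition 1** (Violators and margin). A vector $v\in\mathbb{R}^d$ represents the hyperplane $\{q:\langle v,q\rangle=1\}$. Its *margin* is $1/\|v\|$, and its *violators* are
$$V(v)=\{p\in P:\langle v,p\rangle<1\}.$$
Let $\rho$ be the largest margin of a vector with at most $t$ violators, and let $\rho=0$ if there is no such vector.

▶ **Definition 2** ([15]). A vector is an *$(\epsilon,\delta)$-approximation* if its margin is at least $(1-\epsilon)\rho$ and it has at most $(1+\delta)t$ violators.

Throughout the paper we write
$$s=\lfloor\delta t\rfloor+1,\qquad B=t+s,\qquad \mu=B/s=\Theta(\min\{t,1/\delta\}).$$
Having at most $(1+\delta)t$ violators is the same as having fewer than $B$.

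The points are split among $k$ nodes, which talk only to a coordinator. Everyone knows $n,k,t,\delta$, and the coordinator produces the output. As in [15], upper bounds count transferred vectors. Each vector that we send is either an input point or the shortest vector of a polyhedron defined by input points. If the input coordinates are $b$-bit rationals, it therefore takes $O(b)$ bits. Lower bounds count bits. For weights $x$ on $P$ and $A\subseteq P$, we write $x(A)=\sum_{p\in A}x(p)$.

### 2.2 Random Subfamilies of Convex Sets

Helly's theorem says that if finitely many convex sets in $\mathbb{R}^{D}$ have no common point, then some $D+1$ or fewer of them have none. Given sets $C_p$ with weights $x(p)\ge0$, a *sample of rate $\lambda$* contains each $C_p$ independently with probability $1-e^{-\lambda x(p)}$. The intersection of an empty sample is the whole space. The next lemma is a weighted form of the sampling argument of Clarkson [6] and of Gärtner and Welzl [11].

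▶ **Lemma 3.** *Let $r\ge1$ and $g>0$. Consider finitely many weighted closed convex sets in $\mathbb{R}^{r-1}$, such that every point is missed by sets of total weight at least $g$. For $\lambda\le 2r/g$, a sample of rate $\lambda$ has empty intersection with probability at least $\frac12(\lambda g/2r)^r$.*

**Proof.** First take a sample $S$ of rate $\lambda_0=2r/g$. If its intersection is nonempty, let $z(S)$ be the unique shortest point of the intersection, and call $\|z(S)\|$ the value of $S$. Otherwise the value is $\infty$.

Apply Helly's theorem to $S$ together with the open ball about the origin whose radius is this value. It shows that some subfamily of at most $r$ members has the same value. Hence at most $r$ members are *critical*, meaning that removing them lowers the value.

If $z(S)\notin C_p$, then $C_p$ is critical in $S\cup\{C_p\}$. This larger sample is more likely than $S$ by the factor $e^{\lambda_0x(p)}-1\ge\lambda_0x(p)$. Summing over $S$ and $p$ gives
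$$r\ \ge\ \mathbb{E}[\text{number of critical members}]\ \ge\ \lambda_0\, g\cdot\Pr[S\text{ has a common point}].$$
So with probability at least $1/2$, the sample $S$ contains at most $r$ members with no common point.

To obtain a sample of rate $\lambda$, keep each member $C_p$ of $S$ with probability $(1-e^{-\lambda x(p)})/(1-e^{-\lambda_0x(p)})\ge\lambda/\lambda_0$. The at most $r$ members above all survive with probability at least $(\lambda/\lambda_0)^r$. ◀

## 3 Communication Complexity of Distributed SVM with Outliers

The following bound applies to $(\epsilon,\delta)$-approximation for every $\epsilon<1$.

▶ **Theorem 4.** *Fix $d\ge3$. There is a constant $C$ such that the following holds whenever $\mu\ge C$, $k\ge2$ and $n\ge Ckt\mu^{d-2}$. Suppose that on every input with $\rho>0$, a randomized algorithm returns a vector with at most $(1+\delta)t$ violators with probability at least $2/3$. Then it communicates $\Omega(k\mu^{d-2}/\log\mu)$ bits in the worst case, and $\Omega(k\mu^{d-2})$ bits if $k\ge C\log\mu$. This holds even for coordinates of $O(\log\mu)$ bits.*

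We reduce from set disjointness, which is also the starting point of the linear bounds in [14, 10].

▶ **Definition 5** ($k$-DISJ). Node $j$ holds a subset $X_j$ of a universe of size $N$. Decide whether $X_1\cap\dots\cap X_k$ is empty.

▶ **Lemma 6** ([13, 19, 4]). *With error at most $1/3$, $k$-DISJ requires $\Omega(N)$ bits for every $k\ge2$. There is a constant $c$ such that it requires $\Omega(kN)$ bits in the coordinator model when $k\ge c\log N$.*

**Proof of Theorem 4.** Let $D=d-1$, $\tau=\lfloor t/s\rfloor=\lfloor\mu\rfloor-1$ and $m=\tau+D$. Our universe is
$$Y=\{y\in\mathbb{Z}_{\ge1}^{D}:y_1+\dots+y_D=m\},\qquad N=|Y|=\binom{\tau+d-2}{d-2}=\Theta(\mu^{d-2}).$$
Let $e_0,\dots,e_D$ be the standard basis of $\mathbb{R}^d$, and put
$$a_{i,l}=l^2e_0-e_i,\qquad q_y=-me_0+\sum_{i=1}^D \frac{e_i}{y_i}.$$
Given $X_1,\dots,X_k\subseteq Y$, the nodes build $P$ without communication.

- Node 1 takes $B$ copies of $e_0$, $t-\tau s$ copies of $-e_0$, and $s$ copies of $a_{i,l}$ for all $1\le i\le D$ and $1\le l\le\tau+1$.
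- For each $y\in Y$, node $j$ takes $B$ copies of $q_y$ if $y\notin X_j$, and $B$ copies of $e_0$ otherwise.

These are $O(kBN)=O(kt\mu^{d-2})$ points. Node 1 adds copies of $e_0$ to bring the total to $n$. The reduction rests on two claims.

- **Claim 1:** If the sets $X_j$ intersect, then some $w$ has $\langle w,p\rangle\le0$ for exactly $t$ points of $P$.
- **Claim 2:** If $\langle w,p\rangle\le0$ for fewer than $B$ points of $P$, then a common element of the sets $X_j$ can be computed from $w$ alone.

**Proof of Claim 1.** Let $y$ be a common element, so that $q_y\notin P$. Take $w=(1,y_1^2-\eta,\dots,y_D^2-\eta)$ for a small $\eta>0$. For every other $y'\in Y$,
$$\sum_i \frac{y_i^2}{y_i'}-m=\sum_i\frac{(y_i-y_i')^2}{y_i'}>0,$$
so $\langle w,q_{y'}\rangle>0$ once $\eta$ is small enough. Also, $\langle w,a_{i,l}\rangle\le0$ exactly when $l<y_i$. This accounts for $s\sum_i(y_i-1)=\tau s$ points, and the copies of $-e_0$ bring the count to $t$. ◀

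**Proof of Claim 2.** The copies of $e_0$ force $w_0>0$, so we may scale to $w_0=1$. Let $\nu_i$ be the number of $l\in\{1,\dots,\tau+1\}$ with $l^2\le w_i$. Counting the points $a_{i,l}$ and $-e_0$ gives
$$s\sum_i\nu_i+t-\tau s<t+s.$$
Thus $\sum_i\nu_i\le\tau$, and in particular $w_i<(\nu_i+1)^2$ for every $i$.

Choose any $y\in Y$ with $y_i\ge\nu_i+1$ for all $i$. Then $\langle w,q_y\rangle<-m+\sum_iy_i=0$. A node that held $q_y$ would hold $B$ copies of it, so no node does. Hence $y$ lies in every $X_j$. ◀

To solve $k$-DISJ, run the SVM algorithm, stopping it if it exceeds its worst-case cost. Compute $y$ from the output as in Claim 2, and ask every node whether $y\in X_j$. Answer "intersecting" only if all of these steps succeed.

This procedure never errs when the intersection is empty. If it is nonempty, a large multiple of the vector in Claim 1 shows that $\rho>0$, and the procedure succeeds with probability at least $2/3$ by Claim 2. The last step costs $O(k\log N)$ bits. For large $N$ this is negligible against the bounds of Lemma 6, which give the theorem. ◀

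## 4 Robust Distributed SVM without Loss of Margin

In our algorithm every point has a weight in $[0,1]$, initially zero. The coordinator proposes hyperplanes whose violators have small total weight, and the violators then gain weight at a doubling rate. This kind of update comes from Clarkson's algorithm [6] and from online set cover [1].

Two more ingredients are needed. Section 4.1 turns many proposals into one solution, even if every proposal has too many violators. Section 4.2 keeps the coordinator informed about the weights.

### 4.1 Deep Points: Combining Many Hyperplanes into One

▶ **Lemma 7.** *Let $D\ge2$ and $\Lambda\ge1$ be integers, and let $0<g\le B$ and $0\le\theta\le B$. Consider finitely many weighted compact convex sets $C_p\subseteq\mathbb{R}^D$, and let $f(z)$ be the total weight of the sets that miss $z$. Suppose that points $c_1,\dots,c_m$, not necessarily distinct, satisfy $f(c_i)\le\theta$, and that*
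$$m\ge 11(D+1)\Lambda\,(2DB/g)^{D-1}.$$
*Then $f(z)<\theta+g$ for some point $z$ of*
$$K=\bigcap_{|I|<\Lambda}conv\{c_i:i\notin I\}.$$

**Proof.** Suppose instead that $f\ge\theta+g$ on $K$. We count in two ways, in the manner of Clarkson and Shor [7]. Let $Q$ be the intersection of a sample of rate $1/B$. Call the last coordinate the height, and let $H_i$ be the hyperplane of points with the same height as $c_i$. Call the index $i$ *exposed* if
$$c_i\in Q\quad\text{and}\quad Q\cap K\cap H_i=\emptyset.$$

*Few indices are exposed.* Let $Q'$ be a convex set that contains $c_i$ for more than $(D+1)\Lambda$ indices. Among $Q'$ and the hulls that define $K$, any $D+1$ sets share some $c_i$. By Helly's theorem, $Q'$ meets $K$.

The heights of the points of $Q\cap K$ form an interval. Every exposed point lies in the part of $Q$ above this interval or in the part below it. If the interval is empty, we use $Q$ itself as the only part. These parts are convex and disjoint from $K$, so at most $2(D+1)\Lambda$ indices are exposed.

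*Each index is often exposed.* Fix $i$. The event $c_i\in Q$ has probability $e^{-f(c_i)/B}\ge1/e$, and it depends only on the sets that miss $c_i$. Put $K_0=K\cap H_i$. If $K_0$ is empty, this event already makes $i$ exposed.

Otherwise, note that $c_i\notin K_0$, because $f(c_i)<\theta+g$. Choose a $(D-2)$-flat $E\subset H_i$ that strictly separates $c_i$ from $K_0$ within $H_i$. Let $\pi:K_0\to E$ be the central projection from $c_i$. For each set $C_p$ that contains $c_i$, define the compact convex set
$$C_p'=\pi(C_p\cap K_0),$$
and give it the weight of $C_p$.

Take $q\in\pi(K_0)$, and let $z$ be the first point of $K_0$ on the ray from $c_i$ through $q$. If $q\in C_p'$, then $C_p$ contains $c_i$ and a point of the ray at or beyond $z$, so it contains $z$. The sets that contain $c_i$ and miss $z$ weigh at least $f(z)-f(c_i)\ge g$. Therefore the sets $C_p'$ that miss $q$ weigh at least $g$. The same holds for $q\in E\setminus\pi(K_0)$, which all of them miss.

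By Lemma 3 with $r=D-1$, the sampled sets $C_p'$ have no common point with probability at least $\frac12(g/2DB)^{D-1}$. This event implies $Q\cap K_0=\emptyset$, and it is independent of the event $c_i\in Q$.

Comparing the two estimates gives
$$\frac{m}{2e}\Big(\frac{g}{2DB}\Big)^{D-1}\le2(D+1)\Lambda.$$
Since $4e<11$, this contradicts the assumption on $m$. ◀

For SVM we can save one more dimension, because lengthening a vector never creates a violator.

▶ **Definition 8** (Deep vector). Given vectors $v_1,\dots,v_M$ and a set $J$ of indices, let
$$U(J)=\Big\{\sum_{i\in J}\lambda_iv_i:\ \lambda_i\ge0,\ \sum_{i\in J}\lambda_i\ge1\Big\}.$$
A vector is *$\Lambda$-deep* if it lies in $U(J)$ for every $J$ that omits fewer than $\Lambda$ indices.

A point that violates no $v_i$ with $i\in J$ violates no vector of $U(J)$. Consequently, **every violator of a $\Lambda$-deep vector violates at least $\Lambda$ of $v_1,\dots,v_M$.**

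▶ **Lemma 9.** *Let $d\ge3$, $0<g\le B$, $0\le\theta\le B$ and $m=\lceil11d\Lambda(2dB/g)^{d-2}\rceil$. Let $x$ be nonnegative weights on $P$. Suppose that $v_1,\dots,v_M$ have norm at most $R$, and that at least $3m$ of them satisfy $x(V(v_i))\le\theta$. Then some $\Lambda$-deep vector $z$ has $\|z\|\le R$ and $x(V(z))<\theta+g$.*

**Proof.** If $m$ of these $3m$ vectors are zero, take $z=0$, which is deep because $m\ge\Lambda$. Otherwise choose a vector $a$ orthogonal to none of the nonzero ones. After possibly negating $a$, we have a set $A$ of $m$ indices with $x(V(v_i))\le\theta$ and $\langle a,v_i\rangle>0$.

For $i\in A$, the points $c_i=v_i/\langle a,v_i\rangle$ lie in a hyperplane of dimension $D=d-1$. For $p\in P$, let
$$C_p=conv\{c_i:i\in A,\ p\notin V(v_i)\},$$
with weight $x(p)$. Then $f(c_i)\le\theta$, so Lemma 7 gives $\zeta\in K$ with $f(\zeta)<\theta+g$.

For each $J\subseteq A$ with $\zeta\in conv\{c_i:i\in J\}$, choose $\alpha_J>0$ such that $\alpha_J\zeta\in conv\{v_i:i\in J\}$. Let $z=\alpha\zeta$, where $\alpha$ is the largest $\alpha_J$. Then $z$ is a convex combination of the $v_i$, so $\|z\|\le R$. Moreover $z\in U(J)$ for all these sets $J$.

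Since $\zeta\in K$, it follows that $z$ is $\Lambda$-deep. It also follows that $p\notin V(z)$ whenever $\zeta\in C_p$. Hence $x(V(z))\le f(\zeta)<\theta+g$. ◀

### 4.2 Reporting Weights to the Coordinator

The nodes maintain a relative approximation [12] of their weights, derandomized with an exponential potential as in [18]. The family of all sets $V(v)$ has at most $(n+1)^{d+1}$ members, because halfspaces have VC-dimension $d+1$. It includes $P=V(0)$. Put $\kappa=\ln(2(n+1)^{d+1})$.

▶ **Lemma 10.** *Let $0<\eta\le1/2$, $\Delta>0$ and $u=\eta\Delta/(2k\kappa)$. Suppose that weights $y$ on $P$ start at zero and grow in rounds, and that each node knows the weights of its own points. The nodes can deterministically send copies of their points so that, after every round and for every $V=V(v)$,*
$$|\hat y(V)-y(V)|\le\eta\, y(V)+\Delta,$$
*where $\hat y(p)$ is $u$ times the number of copies of $p$ sent so far. At most $(2y(P)+\Delta)/u$ copies are sent in total.*

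**Proof.** Consider one node, and let $W$ range over the distinct intersections of its point set with the sets $V(v)$. Let $N_W$ be the number of copies sent from $W$, and let $a_W=y(W)/u$. Define
$$\Phi=\sum_W\Big((1+\eta)^{N_W}e^{-\eta a_W}+(1-\eta)^{N_W}e^{\eta a_W}\Big).$$
Initially $\Phi\le e^\kappa$.

Imagine that in a round the node sent an independent Poisson number of copies of each $p$, with mean equal to the increase of $y(p)/u$. A Poisson variable $X$ with mean $a$ satisfies $\mathbb{E}(1\pm\eta)^X=e^{\pm\eta a}$, so the expected value of $\Phi$ would not change. Some outcome therefore does not increase $\Phi$, and the node sends such an outcome.

Every term of $\Phi$ thus stays at most $e^\kappa$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-\eta)\le\eta/(1-\eta)$, we get
$$(1-\eta)(a_W-\kappa/\eta)\le N_W\le(1+\eta)(a_W+\kappa/\eta).$$
Hence $|N_W-a_W|\le\eta a_W+2\kappa/\eta$. Multiplying by $u$ and summing over the nodes gives the error bound. The case $V=P$ bounds the number of copies. ◀

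### 4.3 The Distributed Algorithm

The algorithm works in stages, and raises the allowed weight of violators slowly. Let $\Lambda=\Theta(\log n)$ be the least positive integer with $2^\Lambda\ge128n\Lambda$, and put
$$\beta=\frac1{16\Lambda},\qquad g_\ell=B(1-\beta)^{\ell-1},\qquad\theta_\ell=B-g_{\ell+1},\qquad M_\ell=6\big\lceil11d\Lambda(8dB/g_\ell)^{d-2}\big\rceil.$$
Stage $\ell$ uses the threshold $\theta_\ell$ and has at most $M_\ell$ rounds. The number $L$ of stages is the least integer with $g_{L+1}\le s/2$. Let $\Delta=s/(100L)$.

Since $1<\mu\le n$, we have $1/(2\beta)\le L=O(\log^2n)$. For $1\le\ell\le L$ it follows that
$$g_\ell>s/2,\qquad\theta_\ell-\theta_{\ell-1}=\beta g_\ell,\qquad\Delta\le\beta g_\ell/25.\tag{1}$$

Let $x_\ell(p)$ be the weight that $p$ has gained in stage $\ell$. Each stage reports its gains by a fresh use of Lemma 10 with $\eta=\Delta/g_\ell$. The coordinator thus holds estimates $\hat x_\ell$ with
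$$|\hat x_\ell(V)-x_\ell(V)|\le\Delta\big(1+x_\ell(V)/g_\ell\big)\quad\text{for all }V=V(v).\tag{2}$$
We write $x=\sum_\ell x_\ell$ and $\hat x=\sum_\ell\hat x_\ell$ for the current totals. Neither ever decreases.

---

**Algorithm 1** Distributed SVM with outliers

1. **INPUT:** A point set $P$ distributed among $k$ nodes, and parameters $t,\delta$.
2. **OUTPUT:** A $(0,\delta)$-approximation. If $\rho=0$, the answer may also be "none".
3. Set $x=\hat x=0$, $R=\infty$ and $z=$ "none".
4. For $\ell=1,\dots,L$, perform Lines 5 and 6.
5. For $i=1,\dots,M_\ell$:
   - (a) The coordinator finds a shortest vector $v_i$ with $\hat x(V(v_i))\le\theta_\ell$. If there is none, or if $\|v_i\|\ge R$, the stage ends and Line 6 is skipped.
   - (b) The coordinator sends the *query* $v_i$ to all nodes. Each $p\in V(v_i)$ gains weight $\min\{2^{a-\Lambda},1-x(p)\}$, where $a$ is the number of queries among $v_1,\dots,v_i$ that $p$ violates.
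   - (c) The nodes report their gains by Lemma 10.
6. The coordinator sets $R=\|v_{M_\ell}\|$. It replaces $z$ by a vector that is $\Lambda$-deep for $v_1,\dots,v_{M_\ell}$ and satisfies $\|z\|\le R$ and $\hat x(V(z))\le B-g_\ell/8$.
7. Return $z$.

---

The feasible set in Line 5(a) is a finite union of closed polyhedra, so it has a shortest vector whenever it is nonempty. Within a stage this set only shrinks, so the norms of the queries never decrease. Whichever way stage $\ell$ ends, Line 5(a) ensures that
$$\hat x_1(V(v))+\dots+\hat x_\ell(V(v))\ge\theta_\ell\quad\text{whenever }\|v\|<R.\tag{3}$$
This also holds for $\ell=0$, since $\theta_0=0$. It remains true later because $R$ never increases.

By (3), a relevant hyperplane collects only $O(g_\ell)$ weight from stage $\ell$. This is why the late stages, which have the most rounds, can be reported with the least relative accuracy.

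▶ **Lemma 11.** *Consider any time between rounds of stage $\ell$, including its start and end. Let $\|v\|$ be smaller than the value of $R$ at the start of the stage, and let $V=V(v)$. If $\min\{x(V),\hat x(V)\}\le B$, then*
$$|\hat x(V)-x(V)|\le s/25<2g_\ell/25.$$

**Proof.** It suffices to show that $x_i(V)\le3g_i$ for all $i\le\ell$. Then (2) bounds the error of each stage by $4\Delta$, and $4L\Delta=s/25$.

If $\hat x(V)\le B$, then (3) gives $\hat x_i(V)\le B-\theta_{i-1}=g_i$. By (1) and (2), this implies $x_i(V)\le3g_i$.

If $x(V)\le B$, we use induction on $i$. The stages before $i$ have total error at most $s/25$, so (3) gives $x_i(V)\le B-\theta_{i-1}+s/25\le3g_i$. ◀

▶ **Lemma 12.** *Each round of stage $\ell$ increases $x(P)$ by at most $2\beta g_\ell$.*

**Proof.** Let $V$ be the violators of the query, and consider the weights just before the round. Line 5(a) and (3) give $\hat x_\ell(V)\le\beta g_\ell$. By (1) and (2), $x_\ell(V)\le\frac32\beta g_\ell$.

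A point with $x(p)<1$ has received all its earlier gains of this stage in full. Its next gain is therefore at most $x_\ell(p)+2^{1-\Lambda}$. A point with $x(p)=1$ gains nothing. So the total gain is at most $x_\ell(V)+n2^{1-\Lambda}$. Finally, $n2^{1-\Lambda}\le\beta/4\le\beta g_\ell/2$. ◀

▶ **Lemma 13.** *The vector required in Line 6 exists, and every such vector has fewer than $B$ violators.*

**Proof.** Let $x$ be the weights at the end of the stage, and let $x^{(i)}$ be the weights at the moment $v_i$ was chosen. A point has weight $1$ once it has violated $\Lambda$ queries of the stage. So each $p$ contributes to at most $\Lambda$ terms of the sum below, and it contributes at most $x_\ell(p)$ to each. By Lemma 12,
$$\sum_{i=1}^{M_\ell}\big(x-x^{(i)}\big)(V(v_i))\le\Lambda\, x_\ell(P)\le2\Lambda\beta g_\ell M_\ell=\frac{g_\ell M_\ell}{8}.$$
Hence at least half of the terms are at most $g_\ell/4$. For the corresponding queries, Line 5(a) and Lemma 11 give
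$$x(V(v_i))\le\theta_\ell+\frac{2g_\ell}{25}+\frac{g_\ell}4\le B-\frac{g_\ell}2.$$

Apply Lemma 9 with $\theta=B-g_\ell/2$ and $g=g_\ell/4$. It yields a deep vector $z$ with $\|z\|\le\|v_{M_\ell}\|$ and $x(V(z))<B-g_\ell/4$. The norm $\|v_{M_\ell}\|$ is smaller than the previous value of $R$, so Lemma 11 applies and gives $\hat x(V(z))\le B-g_\ell/8$. This proves existence.

Now let $z$ be any vector allowed in Line 6. It is deep, so all its violators have weight $1$. By Lemma 11,
$$|V(z)|=x(V(z))\le B-g_\ell/8+2g_\ell/25<B.\qquad◀$$

▶ **Theorem 14.** *Fix $d\ge3$. Algorithm 1 is deterministic. It returns a vector with margin at least $\rho$ and at most $(1+\delta)t$ violators, except that it may return "none" if $\rho=0$. It transfers $O(k\mu^{d-2}\log^7n)$ points if $d\ge4$, and $O(k\mu^2\log^7n)$ points if $d=3$.*

**Proof.** *Correctness.* By Lemma 13, if the final $R$ is finite, then the output has norm at most $R$ and fewer than $B$ violators.

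Let $v^*$ be any vector with at most $t$ violators, and suppose that $\|v^*\|<R$ at the end. Weights are at most $1$, so $x(V(v^*))\le t$. Lemma 11 then gives $\hat x(V(v^*))\le t+s/25$. This contradicts (3), because $\theta_L\ge t+s/2$. Hence $R\le1/\rho$ whenever $\rho>0$.

*Communication.* Lemma 12 gives $x_\ell(P)\le2\beta g_\ell M_\ell$. Stage $\ell$ uses Lemma 10 with $u=\Delta^2/(2k\kappa g_\ell)$, so it sends at most
$$10k\kappa\beta M_\ell\,(g_\ell/\Delta)^2$$
copies. Queries and control messages add $O(kM_\ell)$. We have $\kappa\beta=O(1)$ and $g_\ell/\Delta=100L\mu\, g_\ell/B\ge1$. So the stage costs
$$O\big(k\Lambda L^2\mu^2\,(B/g_\ell)^{d-4}\big).$$
Since $1\le B/g_\ell<2\mu$, the $L$ stages together cost $O(k\Lambda L^3\mu^{\max\{2,d-2\}})$, and $\Lambda L^3=O(\log^7n)$. ◀

Theorems 4 and 14 match for every fixed $d\ge4$, up to polylogarithmic factors and the bit length of a point.

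**Remark.** Randomization removes the factor $k$ from the cost of reporting. Let the nodes actually draw the Poisson variables of Lemma 10, and use a single potential for all of $P$. This potential is a nonnegative martingale. With probability at least $2/3$, it therefore stays below $3Le^\kappa$ throughout all $L$ stages, and then $u=\eta\Delta/(2(\kappa+\ln3L))$ suffices. The number of queries is $\sum_\ell M_\ell=O(\mu^{d-2}\log^2n)$, so the total cost becomes
$$O\big(k\mu^{d-2}\log^2n+\mu^{\max\{2,d-2\}}\log^7n\big).$$
For $d=3$ this matches Theorem 4 up to logarithmic factors when $k\ge\mu$. We do not settle the case $d=3$ with fewer nodes.

### 4.4 Extension to Two-Class SVM

Now each point $p\in\mathbb{R}^d$ has a label $\sigma_p\in\{-1,1\}$. A classifier $(v_0,v)\in\mathbb{R}\times\mathbb{R}^d$ has margin $1/\|v\|$. A point $p$ violates it if $\sigma_p(v_0+\langle v,p\rangle)<1$.

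▶ **Theorem 15.** *Fix $d\ge3$. For two-class SVM in $\mathbb{R}^d$, Theorems 4 and 14 hold with $d$ replaced by $d+1$. In particular, $O(k\mu^{d-1}\log^7n)$ points suffice deterministically, and $\Omega(k\mu^{d-1}/\log\mu)$ bits are necessary for $k\ge 2$ and large $\mu$ and $n$.*

**Proof.** For the upper bound, run Algorithm 1 on the points $\sigma_p(1,p)\in\mathbb{R}^{d+1}$, and measure the length of $(v_0,v)$ by $\|v\|$. The analysis used only two properties of the length. It is convex, and on every nonempty polyhedron it attains its minimum, at a vector of $O(b)$ bits for $b$-bit input. Both properties still hold, the second because minimizing $\|v\|^2$ is a convex quadratic program of fixed dimension.

For the lower bound, take the instance of Section 3 in $\mathbb{R}^{d+1}$. Each of its points has the form $p=(p_0,p')$ with $p_0\ne0$. Replace it by the point $p'/p_0\in\mathbb{R}^d$ with label $\sigma=\operatorname{sign}(p_0)$. Then
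$$\sigma\big(v_0+\langle v,p'/p_0\rangle\big)=\langle(v_0,v),p\rangle/|p_0|.$$
Claims 1 and 2 involve only the signs of these quantities, so the reduction carries over unchanged. ◀
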